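# Inherited Step Lengths in the Dwindling Filter Line Search Method: Strict Saddle Limit Points and a Sharp Expansion Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dwindling filter method of Chen and Sun starts each search along a negative curvature direction from the last step length accepted along such a direction, and then only backtracks. We show that this rule can destroy second-order convergence. There is a $C^\infty$ function of four variables, with compact level sets, on which the method with steepest descent directions and exact unit leftmost eigenvectors accumulates at a whole segment of strict saddle points. If the eigenvectors have errors tending to zero, there can even be limit points with nonzero gradient. For unit negative curvature directions, and for runs in which all but finitely many steps pass the Armijo test, we also determine how much the rule must be changed. Let the search start from $\alpha+\omega(\alpha)$, up to a fixed cap, where $\alpha$ is the inherited length and $\omega\ge0$ is nondecreasing. Then all limit points are guaranteed to be second-order critical, in every dimension, if and only if $\int_0^1 t\,\omega(t)^{-1}dt<\infty$. For such runs no counterexample is analytic, and with exact eigenvectors and a $C^3$ objective none has fewer than four variables.

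**Keywords:** filter method, line search, negative curvature direction, strict saddle point, counterexample, lines of curvature.

**MSC(2020):** 65K05, 90C30

## 1 Introduction

We study line search methods for the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$

where $f$ has a continuous gradient $g$ and a continuous Hessian $H$. Throughout, $\|\cdot\|$ is the Euclidean norm, $\lambda(x)$ is the smallest eigenvalue of $H(x)$, and a subscript $k$ denotes evaluation at the iterate $x_k$. A point is *second-order critical* if

$$\chi(x)\stackrel{\rm def}{=}\|g(x)\|+\max[0,-\lambda(x)]$$

vanishes. It is a *strict saddle point* if $g(x)=0$ and $\lambda(x)<0$.

Second-order line search methods go back to McCormick [10] and Moré and Sorensen [11]. They use a gradient-related direction $s_k$, with

$$g_k^\top s_k\le-c_1\|g_k\|^2,\qquad \|s_k\|\le c_2\|g_k\|\qquad(c_1,c_2>0),\tag{1.2}$$

and, when $\lambda_k<0$, a negative curvature direction $d_k$. In this paper $d_k$ has unit length and satisfies

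$$\begin{gathered}g_k^\top d_k\le0,\qquad d_k^\top H_kd_k\le0,\\ \forall\,\delta>0\ \ \exists\,\delta'>0:\quad \lambda_k\le-\delta\ \Rightarrow\ d_k^\top H_kd_k\le-\delta'.\end{gathered}\tag{1.3}$$

We call $d_k$ *exact* if, in addition, $H_kd_k=\lambda_kd_k$.

Gould, Lucidi, Roma and Toint [6] select one of the two directions at each iteration and prove that all limit points are second-order critical. Their search along $d_k$ can lengthen a trial step as well as shorten it. Chen and Sun [3] combine this selection with a dwindling version of the filter of [5, 7]. Their Theorem 4.2 asserts convergence to second-order critical points whenever infinitely many negative curvature steps are taken, and its proof refers to [6]. (All references to [3] are to the preprint of January 12, 2011.) However, the search along $d_k$ in [3] only backtracks. By Remark 1 there, it starts from the previous negative curvature step length, so these lengths never increase.

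Reusing a step length is often harmless. Muşat and Boumal [12] use it in gradient descent in order to prove saddle avoidance. Curtis and Robinson [4] allow Lipschitz estimates that never decrease, and Royer and Wright [15] only backtrack. In both of these methods, though, the negative curvature step is scaled by the current curvature. Convergence of iterates under the Łojasiewicz inequality is studied in [1, 16]. Among negative results, Rebjock and Boumal [14] show that small negative eigenvalues can prevent exact trust-region steps from being captured by non-isolated minimizers, and Bolte and Pauwels [2] give smooth convex counterexamples for several classical methods. To our knowledge, no earlier work decides whether the rule of [3] is sufficient.

We show that it is not, and we find the exact boundary. Call a run an *Armijo run* if all but finitely many of its steps satisfy the sufficient decrease test.

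1. On a $C^\infty$ function on $\mathbb R^4$ with compact level sets, the method of [3] with $s_k=-g_k$ and exact $d_k$ has strict saddle limit points. On a similar function, with asymptotically exact $d_k$, it has non-critical limit points. Both runs are Armijo runs and do not depend on the filter parameters (Theorem 5.1).
2. Suppose that the inherited length $\alpha$ is enlarged to $\alpha+\omega(\alpha)$, with $\omega$ nondecreasing. For Armijo runs and $n\ge4$, second-order criticality of all limit points is guaranteed exactly when $\int_0^1t\,\omega(t)^{-1}dt<\infty$ (Corollary 5.5).
3. In Armijo runs the failure is impossible for analytic $f$ (Theorem 4.4). For $C^3$ functions and exact directions, $g_k\to0$, and the failure requires both $n\ge4$ and a multiple leftmost eigenvalue (Theorem 4.5).

Section 2 introduces the expansion condition and Section 3 states the algorithm. The positive results are proved in Section 4 and the counterexamples are built in Section 5. Section 6 concludes.

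## 2 The inherited step length

### 2.1 Motivation

The following heuristic explains the results. Where $\lambda\approx-1$, a step of length $\alpha$ along $d_k$ need only decrease $f$ by about $\alpha^2$. The iterates may therefore travel a unit distance through such a region for a total decrease of about $\alpha$. If $\alpha$ is reduced sufficiently between visits, infinitely many visits have a finite total cost.

Now let each step enlarge $\alpha$ by $\omega(\alpha)$. In terms of the distance $s$ travelled, $d\alpha/ds\approx\omega(\alpha)/\alpha$. Cheap visits should be excluded precisely when solutions of this equation can leave zero within a finite distance. This is the situation of Osgood's uniqueness criterion [13].

### 2.2 The expansion condition

**Definition 2.1.** *An expansion function is a nondecreasing function $\omega:(0,\infty)\to[0,\infty)$. Given $\eta_0>0$, the trial length at iteration $k$ is*

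$$\eta_k=\min[\eta_0,\ \alpha_j+\omega(\alpha_j)],\tag{2.1}$$

*where $j<k$ is the latest negative curvature iteration. If there is none, $\eta_k=\eta_0$.*

The rule of [3] is $\omega\equiv0$. The *expansion condition* is

$$\int_0^1\frac{t}{\omega(t)}\,dt<\infty,\tag{2.2}$$

with $t/0=\infty$. For $\omega(t)=t^q$ with $q\ge0$, it holds exactly when $q<2$.

**Lemma 2.2.** *Let $\omega$ be an expansion function.*

(i) *Suppose that (2.2) holds. If $a_1,\dots,a_N\in(0,a]$ and $a_{i+1}=a_i+\omega(a_i)$ for $i<N$, then*
$$\sum_{i=1}^N a_i\le2a+6\int_0^a\frac{t}{\omega(t)}\,dt.$$

(ii) *Suppose that (2.2) fails. For all $L,a>0$ there is $a_0>0$ with the following property. If $a_1,\dots,a_{N+1}\in(0,\eta_0]$ satisfy*
$$a_1\le a_0,\qquad a_{i+1}\le a_i+\omega(a_i),\qquad a_1+\dots+a_N\le L,$$
*then $a_{N+1}\le a$.*

*Proof.* (i) At most $1+t/\omega(t)$ terms lie in $(t,2t]$. Their sum is at most
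$$2t+\frac{2t^2}{\omega(t)}\le2t+6\int_{t/2}^t\frac{s}{\omega(s)}\,ds.$$
Add these bounds for $t=a/2,a/4,\dots$.

(ii) If $\omega(t_0)=0$ for some $t_0>0$, take $a_0=\min[a,t_0]$. Otherwise choose $a_0<a$ with $\int_{a_0}^at\,\omega(t)^{-1}dt>L+\eta_0$. By monotonicity, the oriented integral of $t/\omega(t)$ from $a_i$ to $a_{i+1}$ is at most $a_{i+1}$. The integral from $a_1$ to $a_{N+1}$ is therefore at most $L+\eta_0$, and so $a_{N+1}\le a$. □

## 3 The line search algorithm

For $\omega\equiv0$, the following is the algorithm of [3] with its Remark 1, unit directions $d_k$ and zero stopping tolerance.

**Algorithm 3.1.**

**Step 0. Initialization.** Choose $x_0$, $\mu\in(0,\frac12)$, $\beta\in(0,1)$, $\tau,\eta_0>0$, $F_0\ge f(x_0)$ and an expansion function $\omega$. Start with an empty filter. For $k=0,1,\dots$, perform the steps below.

**Step 1. Termination.** Stop if $g_k=0$ and no nonconvexity is flagged.

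**Step 2. Directions.** Compute $s_k$ satisfying (1.2). Flag nonconvexity exactly when $\lambda_k<0$. In that case compute a unit vector $d_k$ satisfying (1.3), and put $b_k=|g_k^\top d_k|+\frac12|d_k^\top H_kd_k|$.

**Step 3. Selection.** Execute Step 5 if $\lambda_k<0$ and
$$\tau b_k>-g_k^\top s_k/\|s_k\|,\tag{3.1}$$
where the right side is zero if $g_k=0$. Otherwise execute Step 4.

**Step 4. Gradient-related step.** Let $\alpha_k$ be the first $\alpha\in\{1,\beta,\beta^2,\dots\}$ for which one of the following holds:

- the Armijo inequality
$$f(x_k+\alpha s_k)\le f_k+\mu\Big(\alpha g_k^\top s_k+\tfrac12\alpha^2\min[0,s_k^\top H_ks_k]\Big);\tag{3.2}$$
- $\lambda_k\ge0$, $f(x_k+\alpha s_k)<F_k$, and the filter accepts the point, in which case the filter is updated.

Set $x_{k+1}=x_k+\alpha_ks_k$ and $F_{k+1}=F_k$.

**Step 5. Negative curvature step.** With $\eta_k$ from (2.1), let $\alpha_k$ be the first $\alpha\in\{\eta_k,\beta\eta_k,\dots\}$ such that
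$$f(x_k+\alpha d_k)\le f_k+\mu\Big(\alpha g_k^\top d_k+\tfrac12\alpha^2d_k^\top H_kd_k\Big).\tag{3.3}$$
Set $x_{k+1}=x_k+\alpha_kd_k$ and $F_{k+1}=f_{k+1}$, and empty the filter.

**Remark 1.** We never use the form of the filter test, so the results hold for every dwindling function. An infinite run is an *Armijo run* if the accepted step satisfies (3.2) in all but finitely many executions of Step 4. This includes every infinite run with finitely many filter iterations.

**Remark 2.** Let $s_k=-g_k$, and suppose that $\|H\|\le\frac12$ on the segment from $x_k$ to $x_k-g_k$. The unit step decreases $f$ by at least $\frac34\|g_k\|^2$, while (3.2) asks for at most $\frac54\mu\|g_k\|^2$. So Step 4 gives $x_{k+1}=x_k-g_k$, whatever the filter contains.

## 4 Convergence analysis

Throughout this section the run is infinite and the following assumptions hold.

**A1** $f\in C^2(\mathbb R^n)$.

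**A2** The set $\Omega=\{x: f(x)\le F_0\}$ is compact.

By induction $f_k\le F_k\le F_0$, so the iterates lie in $\Omega$ and the trial points lie in a fixed compact set. Let $\mathcal K^L$ be the set of Step 5 iterations, and put $\Delta_k=f_k-f_{k+1}$.

**Lemma 4.1.** *For each $\delta>0$ there is $a>0$ such that the following hold whenever $\chi(x_k)\ge\delta$.*

(i) *If $k\notin\mathcal K^L$ and the accepted step satisfies (3.2), then $\Delta_k\ge a$.*

(ii) *If $k\in\mathcal K^L$, then $\Delta_k\ge a\alpha_k^2$ and $\alpha_k\ge\min[\eta_k,a]$.*

*Proof.* Either $\|g_k\|\ge\delta/2$, or $\lambda_k\le-\delta/2$ and then $b_k$ is bounded away from zero by (1.3). By (1.2), the right side of (3.1) lies between $(c_1/c_2)\|g_k\|$ and $\|g_k\|$. Hence $\|g_k\|$ is bounded away from zero in case (i), and $b_k$ is bounded away from zero in case (ii).

Let $M>0$ bound $\|H\|$ on the search segments. Then (3.2) holds for all $\alpha\le\min[1,(1-\mu)c_1/(Mc_2^2)]$. So $\alpha_k$ is bounded away from zero in Step 4, and (i) follows.

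For $0<\alpha\le\eta_0$ we have
$$-\Big(\alpha g_k^\top d_k+\tfrac12\alpha^2d_k^\top H_kd_k\Big)\ge\frac{\alpha^2b_k}{\max[1,\eta_0]}.\tag{4.1}$$
This gives the bound on $\Delta_k$ in (ii). The remainder of the second-order Taylor expansion is $o(\alpha^2)$, uniformly in $k$. Thus (3.3) holds for all $\alpha$ below a positive constant, which gives the bound on $\alpha_k$. □

The next result is a weaker form of [3, Theorem 4.2]. It is valid with any number of filter iterations.

**Proposition 4.2.** *If $|\mathcal K^L|=\infty$, then at least one limit point of $\{x_k\}_{k\in\mathcal K^L}$ is second-order critical.*

*Proof.* For $k\in\mathcal K^L$ we have $0\le\Delta_k\le F_k-F_{k+1}$, so these decreases tend to zero. Suppose that $\chi(x_k)\ge\delta>0$ for all large $k\in\mathcal K^L$. Since $\eta_k\ge\alpha_j$ in (2.1), Lemma 4.1(ii) shows that $\alpha_k$, and hence $\Delta_k$, is bounded away from zero on $\mathcal K^L$. This is a contradiction. □

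In an Armijo run, $f_k$ eventually decreases to a limit $f^*$. We now describe how such a run must behave near a limit point that is not second-order critical.

**Lemma 4.3.** *Let $x^*$ be a limit point of an Armijo run, with $\chi(x^*)>0$. Let $U$ be a closed ball about $x^*$ of sufficiently small radius $\rho$. Then $f_k>f^*$ for large $k$, and there are indices $k_i<l_i$ with $k_i\to\infty$, $x_{k_i}\to x^*$ and $x_{l_i}\notin U$, such that*
$$x_k\in U,\qquad k\in\mathcal K^L,\qquad\alpha_k=\eta_k\qquad(k_i\le k<l_i),$$
$$\max_{k_i\le k<l_i}\alpha_k\to0,\qquad\sum_{k=k_i}^{l_i-1}\alpha_k\ge\rho/2.\tag{4.2}$$

*Proof.* Choose $U$ so that $\chi\ge\delta>0$ on it. Since $\Delta_k\to0$, Lemma 4.1 shows that all large $k$ with $x_k\in U$ belong to $\mathcal K^L$. It also shows that $\alpha_k\to0$ along these indices, and hence that $\alpha_k=\eta_k$ eventually.

In particular $\mathcal K^L$ is infinite. Each Step 5 decreases $f$ strictly, so $f_k>f^*$ for large $k$. By Proposition 4.2, the run leaves $U$ infinitely often. Take $x_{k_i}\to x^*$ and let $l_i$ be the first later index with $x_{l_i}\notin U$. □

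**Theorem 4.4.** *Suppose that (2.2) holds, or that $f$ is real analytic. Then every limit point of an Armijo run is second-order critical.*

*Proof.* Otherwise Lemma 4.3 applies. For large $i$, consecutive step lengths in (4.2) satisfy $\alpha_{k+1}=\alpha_k+\omega(\alpha_k)$. If (2.2) holds, Lemma 2.2(i) shows that their sum tends to zero, contradicting (4.2).

Now let $f$ be analytic. We use the Łojasiewicz inequality [9], made uniform by compactness: there are $c>0$ and $\theta\in(0,1)$ such that
$$\|g(x)\|\ge c|f(x)-f^*|^\theta$$
for all $x\in\Omega$ with $|f(x)-f^*|$ small enough.

Along $\mathcal K^L$ the step lengths can decrease only by backtracking. Since $\alpha_{k_i}\to0$, for large $i$ there is a last index $j=j_i<k_i$ at which Step 5 backtracked, and $j_i\to\infty$. All step lengths in (4.2) are at least $\alpha_j$.

The length $\alpha_j/\beta$ was rejected and the Taylor remainder is $O(\alpha^3)$. So (4.1) and (3.1) give $\alpha_j\ge c'b_j\ge c''\|g_j\|$, with positive constants independent of $i$. Therefore
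$$f_j-f^*\ge\sum_{k=k_i}^{l_i-1}\Delta_k\ge\tfrac12a\rho\,\alpha_j\ge c'''(f_j-f^*)^\theta.$$
This is impossible, since $0<f_j-f^*\to0$. □

Exact directions give more, whatever the expansion function.

**Theorem 4.5.** *Let $f\in C^3$, and consider an Armijo run with exact directions $d_k$. Then $g_k\to0$. If a limit point $x^*$ has $\lambda(x^*)<0$, then this eigenvalue is multiple and $n\ge4$.*

*Proof.* *The gradient.* By Lemma 4.1(i), $g_k\to0$ along the indices outside $\mathcal K^L$. By (1.2), $g_{k+1}\to0$ along them as well. Together with Proposition 4.2, this gives $\liminf\|g_k\|=0$.

Fix $\delta>0$ and consider the large $k$ with $\|g_{k+1}\|\ge\delta$. Both $k$ and $k+1$ belong to $\mathcal K^L$. By Lemma 4.1(ii), $\alpha_k\le\eta_{k+1}=\alpha_{k+1}\to0$ along these indices. Hence $\|g_k\|\ge\delta/2$ and $\alpha_k^2=O(\Delta_k)$. Also $\mu\alpha_k|g_k^\top d_k|\le\Delta_k$. Since $d_k$ is exact,
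$$\|g_{k+1}\|^2=\|g_k\|^2+2\alpha_k\lambda_kg_k^\top d_k+O(\alpha_k^2)\le\|g_k\|^2+C_\delta\Delta_k.$$
Thus, for all large $k$,
$$\max[\|g_{k+1}\|^2,\delta^2]\le\max[\|g_k\|^2,\delta^2]+C_\delta\Delta_k.$$
As $\sum\Delta_k$ converges, $\limsup\|g_k\|\le\delta$. So $g_k\to0$.

*The multiplicity.* Let $\lambda(x^*)<0$ be simple. Near $x^*$ there is a $C^1$ unit leftmost eigenvector $v(x)$. Put $\psi=g^\top v$. Since $g(x^*)=0$, we have $\nabla\psi(x^*)^\top v(x^*)=\lambda(x^*)$. Hence $\nabla\psi(x)^\top v(x')\le-c<0$ for all $x,x'$ near $x^*$.

Apply Lemma 4.3 with a small ball. For $k_i\le k<l_i$ write $d_k=\epsilon_kv(x_k)$ with $\epsilon_k=\pm1$. Then $\epsilon_k\psi(x_k)\le0$ and $\epsilon_k\psi(x_{k+1})\le\epsilon_k\psi(x_k)-c\alpha_k$. Consequently
$$|\psi(x_{k+1})|\ge|\psi(x_k)|+c\alpha_k.$$
This gives $\|g_{l_i}\|\ge c\rho/2$, a contradiction.

*The dimension.* Suppose that $n\le3$. Use orthogonal coordinates $(y,z)\in\mathbb R^2\times\mathbb R^{n-2}$, with the $y$-plane contained in the leftmost eigenspace at $x^*$. On a product neighbourhood of $x^*$, the function $f$ is strictly concave in $y$, and $\nabla_yf$ vanishes exactly on a graph $y=Y(z)$. There $f(y,z)\le f(Y(z),z)$.

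Apply Lemma 4.3 with $U$ inside this neighbourhood, and pass to a subsequence with $x_{l_i}\to\bar x\in\partial U$. The point $\bar x$ is critical, so it lies on the graph. Hence $n=3$ and $\bar z\ne z^*$.

The steps in (4.2) tend to zero, so every $z$ between $z^*$ and $\bar z$ is the last coordinate of a limit point in $U$. That limit point is critical, which gives $f(Y(z),z)=f^*$. For large $i$, some iterate with $k_i\le k<l_i$ has its last coordinate in this interval. Then $f_k\le f^*$, contradicting Lemma 4.3. □

## 5 Counterexamples

**Theorem 5.1.** *Fix $\mu,\beta,\tau,\eta_0$ as in Step 0, and let $\omega$ be an expansion function violating (2.2), for instance $\omega\equiv0$. In each of the two cases below there are a function $f\in C^\infty(\mathbb R^4)$ with compact level sets and an infinite run of Algorithm 3.1 with these properties:*

- *$s_k=-g_k$, and the unit step satisfies (3.2) in every execution of Step 4;*
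- *the set of limit points is a segment $\{(0,0,z,u_\infty):|z|\le2\}$;*
- *each point of this segment is a limit point along $\mathcal K^L$.*

**Case I.** *All $d_k$ are exact, and the limit points with $|z|<1$ are strict saddle points. For $k\in\mathcal K^L$, the eigenvalue $\lambda_k$ is simple and $g_k^\top d_k<0$. Every choice of exact directions gives the same iterates.*

**Case II.** *The distance from $d_k$ to a unit leftmost eigenvector tends to zero, and $d_k^\top H_kd_k/\lambda_k\to1$. The gradient is nonzero at the limit points with $|z|<1$.*

Write $x=(y,z,u)\in\mathbb R^2\times\mathbb R\times\mathbb R$, and abbreviate $\|y\|$ to $|y|$. The norm $\|h\|_r$ is the supremum of the norms of the derivatives of $h$ of order at most $r$.

Let $\Lambda(z)$ be a positive multiple of $\exp(-1/(1-z^2))$ for $|z|<1$, and zero elsewhere. Take the multiple so small that $\Lambda'^2\le\Lambda$. Define
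$$P(y,z)=-\tfrac12\Lambda(z)Q(y)+|y|^4+p(z)y_2,\tag{5.1}$$
where

- in Case I, $Q=|y|^2$ and $p=0$;
- in Case II, $Q=y_1^2$ and $p$ is a positive multiple of $\Lambda^2$ with $p\le\tau\Lambda/2$ and $|p'|\le\Lambda$.

The function $P$ is even in $z$. Its gradient and Hessian vanish on the lines $\mathcal L_\pm=\{y=0,\ z=\pm2\}$.

The run will alternate between two motions. It advances in $u$ along one of these lines, where its trial length is reduced. Then it crosses to the other line by negative curvature steps, staying close to $y=0$. Both motions are produced by arbitrarily small smooth perturbations of $P$.

### 5.1 A spiral of leftmost eigenvectors

In Case I the leftmost eigenvectors near $y=0$ are almost orthogonal to the $z$-axis, and yet the iterates must advance along that axis. We obtain this motion from the lines of curvature of a thin twisted tube. That small deformations of a surface can open up closed lines of curvature is known from the work of Gutierrez and Sotomayor [8]. We prove the version that we need.

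Let $D=\{(y,z):|y|\le1,\ |z|\le3\}$.

**Lemma 5.2.** *Let $A$ be smooth and positive on $[-3,3]$, with $A'^2<8A$, and put $G_0=-\frac12A(z)|y|^2+|y|^4$. For every $r$ and every $\delta\in(0,\frac12)$ there are a function $G\in C^\infty(D)$ with $\|G-G_0\|_r<\delta$ and a smooth unit-speed curve*
$$\gamma:[0,L]\to\{|y|<\delta,\ -2-\delta<z\le5/2\}$$
*running from $z=-2$ to $z=5/2$, with the following properties. Along $\gamma$, the smallest eigenvalue of $\nabla^2G$ is simple and negative, $\gamma'$ is an eigenvector for it, and $\nabla G^\top\gamma'<0$.*

*Proof.* We use the following observation. Suppose that $\nabla G=-\nu N$ on a surface with unit normal $N$, where $\nu$ is constant. Differentiation along the surface gives $\nabla^2G\,e=-\nu\,dN(e)$ for tangent vectors $e$. So a principal direction, defined by $dN(e)=\kappa e$, is an eigenvector of $\nabla^2G$ with eigenvalue $-\nu\kappa$. The third eigenvector is $N$.

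*Step 1: a tube of revolution.* For small $\nu>0$ put
$$R(z)=\frac{\nu}{A(z)},\qquad A_\nu=\frac{A}{\sqrt{1+R'^2}},\qquad G_\nu=-\tfrac12A_\nu(|y|^2-R^2)+(|y|^2-R^2)^2.$$
Then $G_\nu\to G_0$ in $C^\infty(D)$ as $\nu\to0$. On the surface $|y|=R(z)$ we have $\nabla G_\nu=-\nu N$, with $N$ the outward normal.

The eigenvalue along the parallels is $-A_\nu$. The eigenvalue along the meridians is
$$\nu R''(1+R'^2)^{-3/2}=ARR''+O(\nu^4)=O(\nu^2).$$
On the surface, the trace of the Hessian is
$$-2A_\nu+A_\nu(R'^2+RR'')+2A_\nu'RR'+8R^2(1+R'^2).$$
Since $R'=-RA'/A$, the eigenvalue along $N$ equals
$$-A_\nu+R^2\big(8-A'^2/A\big)+O(\nu^4).$$
Hence, for small $\nu$, the number $-A_\nu$ is the smallest eigenvalue and is simple.

*Step 2: twisting the tube.* Let $\theta$ be the polar angle of $y$, let $\Phi'=1/R$, and consider the surface
$$\Sigma_\epsilon:\quad |y|=W(\theta,z)=R(z)\big(1+\epsilon\cos(2\theta-\Phi(z))\big).$$
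For small $\epsilon$, its lines of largest principal curvature solve an equation $dz/d\theta=V(\theta,z,\epsilon)$. Here $V$ is smooth and $V(\theta,z,0)=0$. For the solution with $z(0)=z_0\in[-2,5/2]$, put $Z(z_0,\epsilon)=z(2\pi)-z_0$.

By rotational invariance, $\partial_\epsilon V(\theta,z,0)$ is a linear differential expression in $R\cos(2\theta-\Phi)$ whose coefficients do not depend on $\theta$. Its mean over $\theta$ is therefore zero. Thus, for fixed $\nu$ and uniformly in $z_0$,
$$Z(z_0,\epsilon)=Z_2(z_0)\epsilon^2+O(\epsilon^3).$$
We claim that
$$Z_2(z_0)/R(z_0)\to6\pi\quad\text{as }\nu\to0,\ \text{uniformly in }z_0.\tag{5.2}$$

Move $(0,z_0)$ to the origin and dilate by $1/R(z_0)$. The surface becomes
$$|y|=\tilde R(z)\big(1+\epsilon\cos(2\theta-\tilde\Phi(z)-t_0)\big),$$
where $t_0=\Phi(z_0)$, $\tilde R(z)=R(z_0+R(z_0)z)/R(z_0)$ and $\tilde\Phi(z)=\int_0^z1/\tilde R$. As $\nu\to0$, we have $\tilde R\to1$ and $\tilde\Phi\to z$ in $C^\infty[-1,1]$, uniformly in $z_0$. The coefficient of $\epsilon^2$ in the displacement depends continuously on $\tilde R$, $\tilde\Phi$ and $t_0\in\mathbb R/2\pi\mathbb Z$. So it suffices to show that this coefficient is $6\pi$ for the surface
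$$|y|=1+\epsilon\cos t,\qquad t=2\theta-z-t_0.$$

This surface is invariant under screw motions. Its largest principal curvature $\kappa$ and the $z$-component $N_z$ of its normal therefore depend only on $t$ and $\epsilon$. With remainders in $C^1$,
$$\kappa=1+3\epsilon\cos t+O(\epsilon^2),\qquad N_z=-\epsilon\sin t+O(\epsilon^2).$$
Indeed, to first order $\kappa$ is the curvature $1-(W-1)-W_{\theta\theta}$ of a horizontal section, and $N_z$ is $-W_z$.

Along a line of curvature we have $dz=dN_z/\kappa$. During one turn, $t$ increases by $4\pi+O(\epsilon^2)$. Since $N_z'=O(\epsilon)$ and $N_z'$ has mean zero, the displacement is
$$\int_0^{4\pi}\Big(\frac1\kappa-1\Big)N_z'\,dt+O(\epsilon^3)=3\epsilon^2\int_0^{4\pi}\cos^2t\,dt+O(\epsilon^3)=6\pi\epsilon^2+O(\epsilon^3).$$
This proves (5.2).

Fix a small $\nu$, and then a small $\epsilon>0$. Each turn advances $z$ by at least a fixed positive amount, and $z$ varies by $O(\epsilon)$ within a turn. So the line starting at $\theta=0$, $z=-2$ reaches $z=5/2$ after finitely many turns. It does not meet itself, because otherwise it would be periodic. Let $\gamma$ be this arc, parametrized by length.

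In the shell $R/2<|y|<2R$ define
$$\tilde G=-\frac{\nu(|y|^2-W^2)}{2\sqrt{W^2+W_\theta^2+W^2W_z^2}}+(|y|^2-W^2)^2.$$
Then $\nabla\tilde G=-\nu N$ on $\Sigma_\epsilon$, and $\tilde G=G_\nu$ when $\epsilon=0$. Join $\tilde G$ to $G_\nu$ by a cutoff that is supported in the shell, equals one near $|y|=R$, and does not depend on $\epsilon$. The resulting function $G_{\nu,\epsilon}$ tends to $G_\nu$ in $C^\infty(D)$ as $\epsilon\to0$. By the opening observation and Step 1, it has all the required properties for small $\epsilon$, except that its derivative along $\gamma$ is zero.

*Step 3: strict descent.* Solve the linear equation
$$w'=-(w^\top\gamma'')\gamma',\qquad w(0)=-\gamma'(0).$$
Then $w^\top\gamma'\equiv-1$. On a tubular neighbourhood of a slight extension of $\gamma$, define
$$q(\gamma(s)+e)=-s+w(s)^\top e\qquad(e\perp\gamma'(s)),$$
and extend $q$ by a cutoff. We have $\nabla q(\gamma(s))=w(s)$. Hence $\nabla^2q\,\gamma'=w'$ is parallel to $\gamma'$. The function $G=G_{\nu,\epsilon}+\epsilon'q$ has all the required properties for small $\epsilon'>0$. □

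### 5.2 Reducing the trial length

In the rest of the construction, (2.2) fails and $s_k=-g_k$. The next two lemmas concern finitely many iterations, started from a given point with a given trial length. In both, every execution of Step 4 falls under Remark 2.

**Lemma 5.3.** *Let $\ell,\delta>0$ and $r\ge1$. There is $\bar m\in(0,\ell]$ such that, for all $0<m'\le m\le\bar m$ and all $a>0$, there is a positive $v\in C^\infty(\mathbb R)$ with*
$$v=m\ \text{ on }(-\infty,0],\qquad v=m'\ \text{ on }[5\ell,\infty),\qquad\|v\|_r\le\delta,$$
*and the following property. Apply the algorithm, with exact directions, to $P(y,z)-\int_0^uv$. Start at a point of $\mathcal L_\pm$ with $u\le0$, with trial length at most $\ell$. Then the iterates stay on that line and reach a point with $5\ell\le u\le6\ell$, at which the trial length is at most $a$. Up to that moment no trial point has $u>6\ell$.*

*Proof.* We may assume that $\delta\le\frac12$ and $a\le\ell$. Let $a_0$ be given by Lemma 2.2(ii) for $a$ and $L=6\ell$. Choose
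$$0<w\le\min[1,\ \ell/2,\ \tau/5,\ \mu a_0/5],\qquad0<\sigma\le\min[m'/2,\ w/7].$$
Fix a smooth nondecreasing function $S$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$, and $S'\ge1$ on $[\frac13,\frac23]$. Define $v$ by interpolating the following values with affine copies of $S$.

| $u$ | $0$ | $\ell$ | $2\ell$ | $2\ell+w$ | $2\ell+2w$ | $4\ell$ | $5\ell$ |
|---|---|---|---|---|---|---|---|
| $v$ | $m$ | $\sigma$ | $\sigma$ | $2\sigma$ | $\sigma w/\ell$ | $\sigma w/\ell$ | $m'$ |

Then $\|v\|_r\le C(\ell,r)m+C(r)\sigma w^{-r}$. Choose $\bar m$ so that the first term is at most $\delta/2$, and reduce $\sigma$ so that the second is too.

On the line, the gradient is $(0,0,0,-v)$ and the Hessian is $\operatorname{diag}(0,0,0,-v')$. So Step 4 increases $u$ by $v(u)$. Step 5 can occur only where $v'>0$. In that case the leftmost eigenvalue is simple, $d_k=(0,0,0,1)$ and $g_k^\top d_k<0$.

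Some iterate lies in $[\ell,2\ell)$. From there until $u$ passes $2\ell+w$, gradient steps have length at most $2\sigma<w/3$. On the middle third of $J=[2\ell,2\ell+w]$ we have
$$\tau b_k\ge\frac{\tau\sigma}{2w}>2\sigma\ge\|g_k\|.$$
So Step 5 is executed, and its first execution starts in $J$.

Its trial points have $u\le4\ell$, so the decrease in the objective is at most $4\sigma w+\sigma w$. On the other hand, (3.3) requires a decrease of at least $\mu\sigma\alpha$. The accepted length is therefore at most $5w/\mu\le a_0$.

By Lemma 2.2(ii) and induction, all later trial lengths are at most $a$, up to and including the first iterate with $u\ge5\ell$. It remains to see that such an iterate exists. Since $v$ is bounded away from zero and $v'$ is bounded, all sufficiently short steps pass (3.3). As $\eta_k\ge\alpha_j$ in (2.1), the step lengths are bounded away from zero. □

### 5.3 Crossing from one line to the other

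Let $I=\{(y,z):y=0,\ |z|\le2\}$.

**Lemma 5.4.** *Let $\ell>0$, $\delta\in(0,\frac12]$ and $r\ge2$. For each sufficiently small $m>0$ there is $a>0$ such that the following holds for every $\eta\in(0,a]$. There is a smooth function $h$, supported in $\{|y|\le2,\ |z|\le4,\ |u|\le\ell\}$, with $\|h\|_r\le\delta$, for which the algorithm applied to $P-mu+h$ behaves as follows.*

*Start at a point of $\mathcal L_-$ whose coordinate $u$ is a negative integer multiple of $m$, with trial length $\eta$. Then the iterates reach a point of $\mathcal L_+$ with $\ell<u\le2\ell$. Up to and including that moment:*

(a) *all trial lengths are at most $\delta$, every trial point is accepted, and $u$ does not decrease;*

(b) *the $(y,z)$-part of every iterate is within $\delta$ of $I$, and every point of $I$ is within $\delta$ of the $(y,z)$-part of a Step 5 iterate;*

(c) *in Case I, any choice of exact directions gives these iterates, and in Step 5 the eigenvalue $\lambda_k$ is simple and $g_k^\top d_k<0$;*

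(d) *in Case II, these iterates arise for suitable unit directions that satisfy $g_k^\top d_k\le0$ and $d_k^\top H_kd_k\le(1-\delta)\lambda_k$, and lie within $\delta$ of unit leftmost eigenvectors.*

*Proof.* *Step 1: controlling the selection.* Fix a smooth function $B$ that is positive on $(-\ell,\ell)$, zero elsewhere, and has its unique maximum at $B(0)=1$. Let $m\le\min[\ell/2,\tau/12]$. Choose $\varrho\in(0,\frac1{10}]$ with
$$(1+5\varrho)\max_{|u|\ge m}B(u)<1,$$
and put $c(z)=1+\varrho(2-z)$. Let $\zeta$ be a fixed cutoff, equal to one near $D$ and supported in $\{|y|\le2,\ |z|\le4\}$. Define
$$h_0=-\frac m\tau B(u)c(z)Q(y)\zeta(y,z),\qquad\hat f=P-mu+h_0.$$
For small $m$ we have $\|h_0\|_r\le\delta/2$. From now on $m$ and $\varrho$ are fixed, and all further perturbations will be arbitrarily small.

For $y=0$ and $|z|\le3$, the gradient of $\hat f$ is $(0,p(z),0,-m)$. Put
$$A(z,u)=\Lambda(z)+\frac{2m}\tau B(u)c(z),\qquad A(z)=A(z,0)>0.$$
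In Case I the Hessian at these points is $\operatorname{diag}(-A,-A,0,0)$. In Case II its only nonzero entries are $-A$ in position $(y_1,y_1)$, and $p'$ in positions $(y_2,z)$ and $(z,y_2)$. On $\mathcal L_\pm$ its norm is at most $3m/\tau\le\frac14$. So Remark 2 applies near these lines, also after small perturbations.

Call $\tau b_k-\|g_k\|$ the *margin*. When $\lambda_k<0$, Step 5 is chosen exactly if the margin is positive. At $y=0$, $u=0$, the margin for exact directions is
$$\mathcal M(z)=\tfrac\tau2\Lambda(z)+mc(z)-\sqrt{m^2+p(z)^2}.$$
Since $p\le\tau\Lambda/2$,
$$\mathcal M>0\ \text{ on }[-3,2),\qquad\mathcal M<0\ \text{ on }(2,3].\tag{5.3}$$

Write $X_i^\pm=(0,0,\pm2,im)$. For an integer $i\ne0$, either the Hessian at $X_i^\pm$ is zero, or the margin there is $m(Bc-1)<0$. In both cases the algorithm goes from $X_i^\pm$ to $X_{i+1}^\pm$.

*Step 2: steering one gradient step.* Let $X$ be $X_{-1}^-$ or $X_1^+$. Let $x$ be an iterate near $X$, and let $x^+$ be a target near $X+(0,0,0,m)$. Put $e=x-\nabla\hat f(x)-x^+$. Add to the objective the affine function $e^\top(\cdot-x)$, multiplied by a fixed cutoff that equals one near $X$ and is supported within distance $m/4$ of $X$.

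The unit gradient step from $x$ now ends at $x^+$. As $x$ and $x^+$ approach their reference positions, $e\to0$, so this perturbation tends to zero in $C^\infty$. At $X$, the leftmost eigenvalue is negative, its eigenspace is orthogonal to the gradient, and the margin is negative. Hence Step 4 is still chosen at $x$, for every exact direction.

*Step 3: the crossing in Case I.* We have
$$A'(z)^2\le2\Lambda(z)+2(2m\varrho/\tau)^2\le2A(z).$$
Apply Lemma 5.2 to $G_0=\hat f(\cdot,\cdot,0)$ with a small tolerance $\xi$, and obtain $G$, $\gamma$ and $L$. Add to $\hat f$ the function $G-G_0$, multiplied by a fixed cutoff. This cutoff equals one near $\{y=0,\ |z|\le11/4,\ u=0\}$ and is supported in $\operatorname{int}D\times\{|u|<m/4\}$. Use Step 2 to send $X_{-1}^-$ to $(\gamma(0),0)$. Both perturbations tend to zero in $C^r$ as $\xi\to0$.

Since $B'(0)=0$ and $B''(0)\le0$, at points near $\gamma$ with $u=0$ the gradient is $(\nabla G,-m)$. The Hessian there is block diagonal, with blocks $\nabla^2G$ and a nonnegative scalar. So the exact direction is unique and equals $(T,0)$, where $T$ is a smooth unit vector field that has $\gamma$ as an integral curve.

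On a compact neighbourhood of $\gamma$, the slope $\nabla G^\top T$ is negative and bounded away from zero. Hence all trial lengths below a sufficiently small $a'$ pass (3.3). Consecutive executions of Step 5 are then Euler steps for $T$. By the standard error bound for Euler's method, after a total length $s\le L$ the iterate is within $O(a')$ of $\gamma(s)$.

Choose $a'\le\xi$ so small that this error is at most $\xi$ and keeps the iterates in that neighbourhood. The margin at these iterates is then $\mathcal M(z)+O(\xi)$.

*Step 4: the crossing in Case II.* No further perturbation is needed here. Starting at $X_0^-$, use
$$d_k=\big(\pm\sqrt{1-\xi^2-\xi^4},\ 0,\ \xi,\ \xi^2\big),$$
with the minus sign exactly when $y_1>0$. Put $L=9/(2\xi)$. Suppose that the steps have length at most $a'$ and total length at most $L$. Then
$$|y_1|\le a',\qquad y_2=0,\qquad-2\le z\le5/2,\qquad u=\xi(z+2).$$
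Thus $g_k^\top d_k=-m\xi^2+O(a')$. For sufficiently small $a'\le\xi$ this is at most $-m\xi^2/2$, and all lengths up to $a'$ pass (3.3).

Since $|p'|\le\Lambda<A(z)$, the leftmost eigenvalue at $(0,0,z,0)$ is $-A(z)$. It is simple, with eigenvector $(1,0,0,0)$. Therefore (d) holds for small $\xi$, and the margin is again $\mathcal M(z)+O(\xi)$. Outside this crossing we use exact directions.

*Step 5: leaving the crossing.* In either case, let $a$ be the number $a_0$ given by Lemma 2.2(ii) for $L$ and $a'$. If $\eta\le a$, the trial lengths remain at most $a'$ as long as the total length is at most $L$. They are all accepted, so they do not decrease.

If Step 5 were always selected, the iterates would therefore come close to $z=5/2$. By (5.3), the consecutive executions of Step 5 end earlier, at an iterate that tends to $X_0^+$ as $\xi\to0$, uniformly in $\eta$.

The next step is a unit gradient step, and it ends near $X_1^+$. Use Step 2 to send that point to $X_2^+$. The support of this last perturbation contains no earlier iterate or trial point. From $X_2^+$ the iterates follow $\mathcal L_+$ until $u>\ell$.

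Let $h$ be the sum of $h_0$ and all these perturbations. For small $\xi$ we have $\|h\|_r\le\delta$, and (a)–(d) hold. □

### 5.4 Assembling the function

*Proof of Theorem 5.1.* For $j\ge1$ put
$$\ell_j=2^{1-j}\eta_0,\qquad\delta_j=\min[2^{-j},\ell_{j+1}],\qquad r_j=j+1.$$
Let $u_1=0$, $u_{j+1}=u_j+12\ell_j$ and $u_\infty=24\eta_0$. Choose $m_0\ge m_1\ge\dots>0$ so that $m_{j-1}$ and $m_j$ are small enough for Lemmas 5.3 and 5.4 with the parameters $(\ell_j,\delta_j,r_j)$. Let $a_j$ be the number given by Lemma 5.4 for $m_j$.

On $[u_j,u_{j+1}]$, let $v$ be the function of Lemma 5.3 for $(m,m',a)=(m_{j-1},m_j,a_j)$, translated by $u_j$. Put $v=m_0$ for $u\le0$ and $v=0$ for $u\ge u_\infty$. Since $\|v\|_{r_j}\le\delta_j$ on the $j$th interval, $v$ is smooth on $\mathbb R$.

Start at $x_0=(0,0,-2,0)$. We define functions $h_j$ inductively. At the beginning of stage $j$, the iterate lies on one of the lines $\mathcal L_\pm$, in the region $u\le u_j$ where $v=m_{j-1}$. It lies beyond the supports of the earlier $h_i$, and the trial length is at most $\ell_j$.

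By Lemma 5.3, the run reaches a level $u'\in[u_j+5\ell_j,u_j+6\ell_j]$ with a trial length $\eta\le a_j$. Choose
$$\bar u_j\in(u'+m_j\mathbb Z)\cap[u_j+8\ell_j,\ u_j+9\ell_j].$$
Let $h_j$ be the function of Lemma 5.4 for this $\eta$, translated by $\bar u_j$, and reflected in $z$ if the current line is $\mathcal L_+$. Its support lies in $u_j+7\ell_j\le u\le u_j+10\ell_j$. It therefore affects no earlier iterate or trial point.

The run now crosses to the other line. It arrives beyond the support of $h_j$, with $u\le u_j+11\ell_j$ and trial length at most $\delta_j\le\ell_{j+1}$. This completes the induction.

Let $K(z,u)\ge0$ be smooth, vanish on $[-4,4]\times[-1,u_\infty+1]$, and tend to infinity with $|z|+|u|$. Define
$$f(y,z,u)=P(y,z)-\int_0^uv(t)\,dt+\sum_{j\ge1}h_j(y,z,u)+K(z,u).$$
The series converges in every $C^r$ norm, so $f\in C^\infty$. The terms $|y|^4$ and $K$ make all level sets compact.

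At every iterate and trial point, $f$ has the same value and derivatives as the corresponding auxiliary function, up to an additive constant. So the constructed sequence is a run of Algorithm 3.1 on $f$. Its gradients have nonzero $u$-components, so it never stops. The claims on Step 4 and on the directions, including (1.3), follow from Lemmas 5.3 and 5.4.

By Lemma 5.4(b), the set of limit points is $I\times\{u_\infty\}$, and each of them is a limit along $\mathcal K^L$. There $f$ has the same gradient and Hessian as $P$. In Case I,
$$g=0,\qquad H=\operatorname{diag}(-\Lambda(z),-\Lambda(z),0,0).$$
In Case II, $g=(0,p(z),0,0)$. For $|z|<1$ we have $\Lambda(z)>0$, and in Case II also $p(z)>0$. □

**Corollary 5.5.** *Fix $n\ge4$, the parameters $\mu,\beta,\tau,\eta_0$, and an expansion function $\omega$. The following statements about Armijo runs under A1–A2 are equivalent.*

(i) *The expansion condition (2.2) holds.*

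(ii) *In every such run, all limit points are second-order critical.*

(iii) *In every such run, all limit points are first-order critical.*

(iv) *In every such run with $f\in C^\infty$, $s_k=-g_k$ and exact $d_k$, all limit points are second-order critical.*

*Proof.* Theorem 4.4 shows that (i) implies (ii), and (ii) implies (iii) and (iv). If (i) fails, the two cases of Theorem 5.1 contradict (iv) and (iii) for $n=4$. For $n>4$, add the squares of the extra variables to $f$ and start those variables at zero. □

## 6 Conclusions

With the inherited step length of [3] and unit negative curvature directions, infinitely many negative curvature steps guarantee one second-order critical limit point. They do not guarantee that all limit points are second-order critical, even for a $C^\infty$ objective and exact eigenvectors. For Armijo runs, the integral condition (2.2) is exactly what is needed. Doubling the inherited length is enough, and so is replacing $\alpha$ by $\alpha+\alpha^q$ with $0\le q<2$. Replacing it by $\alpha+\alpha^2$ is not.

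The counterexamples concern the infinite sequence generated from a particular starting point, and we do not claim that they are stable under perturbation. For runs in which the filter accepts infinitely many steps that violate the Armijo inequality, our only positive result is Proposition 4.2.
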